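# Optimal Evaluation Complexity of Derivative-Free Trust-Region Methods based on Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian processes (GPs) are used in derivative-free trust-region methods in the hope that a global surrogate saves function evaluations. This work determines how many evaluations are needed. Suppose the unknown part of the objective has bounded norm in the space of a kernel with smoothness $\nu>1$. We prove that a GP trust-region method finds and certifies an $\epsilon$-stationary point with $\tilde O(\epsilon^{-2\nu/(2\nu-1)})$ exact evaluations. Smoothness alone gives this rate only for functions with $2\nu$ derivatives. For Lipschitz gradients, the classical $\epsilon^{-2}$ becomes $\epsilon^{-4/3}$. With noise, the exponent is $\max\{6\nu/(2\nu-1),\,2\nu/(\nu-1)\}$. The dimension enters polynomially. Lower bounds for Matérn kernels show that, with or without noise, no algorithm attains a smaller exponent in all dimensions.

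## I. INTRODUCTION

In real-time optimization, evaluating the objective means running an experiment on a plant. A nominal model is usually available and computation is comparatively cheap. The cost of a method is therefore the number of plant evaluations it needs to reach a point with $\|\nabla f\|\le\epsilon$.

Derivative-free trust-region methods proceed by building local, fully linear surrogates [2], [3]. For objectives with Lipschitz gradients, they need $O(\epsilon^{-2})$ exact evaluations or $\tilde O(\epsilon^{-6})$ noisy ones [4]. For Hölder smoothness $\nu$, higher-order models reduce the exact count to $O(\epsilon^{-\nu/(\nu-1)})$ [5], [6]. For integer $\nu$, this is optimal if only smoothness is known [7]. For $\nu=2$, it is optimal already in small fixed dimension [8], [9].

Shukla et al. [1] studied GPs as global surrogates in this framework, assuming a bounded norm in a reproducing kernel Hilbert space (RKHS). Their certificate states that a GP is probabilistically fully linear after finitely many samples. They also argued that a GP saves plant evaluations, because it only needs a few new points after a failed iteration. They supported this with a reactor example, but gave no evaluation count.

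Rates have since been obtained for local Bayesian optimization in dimension $d$. For exact evaluations of an RKHS function, the bound is $O(d\epsilon^{-2})$ [10], [11]. With noise, von Rohr et al. [11] obtain $\tilde O(\epsilon^{-4})$ for the squared exponential kernel. For the Matérn-5/2 kernel, their exponent exceeds 7 and their guarantee requires $d\le7$. These analyses bound each gradient error using the current batch of samples only, so they do not capture the benefit of a global model.

The main result of this paper is that the best exponents of $1/\epsilon$ valid in all dimensions are
$$
\frac{2\nu}{2\nu-1}\quad\text{(exact)},\qquad \max\Big\{\frac{6\nu}{2\nu-1},\frac{2\nu}{\nu-1}\Big\}\quad\text{(noisy)}. \tag{1}
$$
The first is the classical exponent with $\nu$ replaced by $2\nu$, so the RKHS bound is worth a doubling of the smoothness. The method that attains (1) updates the GP only after failures, as [1] suggests. It never certifies full linearity on a whole trust region.

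The proofs draw on several earlier ideas. The upper bound combines mistake bounds for online kernel methods [12], [13] with the log-determinant argument of [14]. The lower bound hides a descent path, following Vavasis [15]. Recursively nested rooms were used by Ou et al. [9] for Lipschitz gradients. Our path resembles Whitney's arc [16], and we remove critical points by a quantitative form of Morse cancellation [17]. The new difficulty is to fit such a construction into a Matérn ball.

Section II states the problem and the method. Section III proves the upper bound and Section IV the lower bound. Section V specializes the results to common kernels, and Section VI concludes.

## II. PRELIMINARIES

### A. Problem statement

Given $x_0\in\mathbb R^d$ and $\epsilon,\delta\in(0,1)$, we seek, with probability at least $1-\delta$, a point $x$ with $\|\nabla f(x)\|\le\epsilon$. Let $c$ be a known kernel with RKHS $\mathcal H$, norm $\|\cdot\|_c$ and feature map $\phi(x)=c(x,\cdot)$. We write $B(x;r)$ for the closed ball.

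**Assumption 1 (Bounded RKHS norm).** We have $f=f_0+h$, where the nominal model $f_0$ is known and differentiable and the mismatch satisfies $\|h\|_c\le1$. Moreover, $f(x_0)-\inf f\le1$. □

**Assumption 2 (Noise).** An evaluation at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma\ge0$ known. □

**Assumption 3 (Kernel of smoothness $\nu>1$).** The functions in $\mathcal H$ are differentiable and $\|\phi(x)\|_c\le1$. There is an integer $q\ge1$ such that, on each ball of radius $r$, some $\mathcal H$-valued polynomial $P$ of degree at most $q$ satisfies $\|\phi-P\|_c\le r^\nu$. □

**Remark 1 (Applicability of the setting).** Constants other than one are absorbed by rescaling $c$, and then $f$, $\sigma$ and $\epsilon$. Up to this scaling, Taylor's theorem gives Assumption 3 whenever the unit ball of $\mathcal H$ is bounded in the Hölder space of order $\nu$. Lipschitz gradients correspond to $\nu=2$, $q=1$.

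Assumption 3 also holds for a stationary kernel whose spectral measure $\varsigma$ satisfies $\varsigma(\|\xi\|>t)\le Kt^{-2\nu}$. To see this, replace $e^{i\xi^\top s}$ by its Taylor polynomial of degree $q=\lfloor\nu\rfloor$ when $\|\xi\|\le1/r$, and by zero otherwise. For $\|s\|\le r$, the squared error in $L^2(\varsigma)$ is at most
$$\int\min\{1,(r\|\xi\|)^{2q+2}\}\,d\varsigma=O(Kr^{2\nu}).$$
This covers the Matérn-$\nu$ kernel, and the squared exponential kernel for every $\nu$. At unit length scale, both have $K=O(d^\nu)$. □

### B. Surrogate modeling with GPs

A data set $\mathbb D$ consists of triples $(y_l,z_l,\lambda_l)$, each giving a location, a measured value and a nominal noise variance. The posterior mean of the GP with prior mean $f_0$ is $m=f_0+\hat g$, where $\hat g$ minimizes
$$
\|g\|_c^2+\sum_l\lambda_l^{-1}\big(z_l-f_0(y_l)-g(y_l)\big)^2 \tag{2}
$$
over $\mathcal H$ [18]. Let $\Psi(\mathbb D)$ be the minimum value. Then (2) equals
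$$
\Psi(\mathbb D)+\langle g-\hat g,\Pi(g-\hat g)\rangle,\qquad \Pi=I+\sum_l\lambda_l^{-1}\phi(y_l)\otimes\phi(y_l). \tag{3}
$$
The posterior variance of a functional $\langle u,\cdot\rangle$ is $\langle u,\Pi^{-1}u\rangle$.

### C. A derivative-free trust-region method

Fix weights $a_0,\dots,a_q$ with $\sum_la_lp(l/q)=p'(0)$ for all polynomials $p$ of degree at most $q$. Put $A=\sum_l|a_l|\ge1$ and define
$$
\Delta=\epsilon^{1/(2\nu-1)},\qquad T=\frac1{\epsilon\Delta}=\Delta^{-2\nu}=\epsilon^{-2\nu/(2\nu-1)}.
$$
For levels $j\ge0$, set
$$
\Delta_j=2^{-j}\Delta,\qquad \tau_j=\frac{\epsilon\Delta_j}{32A\sqrt d\,(j+1)^2},\qquad \lambda^{(j)}=(2\Delta_j)^{2\nu}.
$$

**Definition 1 (Probes).** The *step probe* for $(x,s)$ is the functional $\mu g=\frac12(g(x)-g(x+s))$. It has level 0. The *gradient probes* of level $j$ at $x$ are
$$
\mu_{ij}=\frac{\Delta_j}{2A}(G_{ij}-G_{i,j-1}),\qquad G_{ij}g=\frac1{\Delta_j}\sum_{l=0}^qa_l\,g\big(x+\tfrac lq\Delta_je_i\big),
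$$
for $i=1,\dots,d$, with $G_{i,-1}=0$. □

Every probe has the form $\mu g=\sum_lw_lg(y_l)=\langle u_\mu,g\rangle$, with at most $2q+2$ nodes and $\sum_l|w_l|\le1$. A probe of level $j\ge1$ annihilates polynomials of degree at most $q$ and has its nodes in $B(x;2\Delta_j)$. Assumption 3 therefore gives
$$
\|u_\mu\|_c^2\le\lambda^{(j)}\qquad(j\ge1). \tag{4}
$$

To *measure* a probe of level $j$, form at each node an average $z_l$ of
$$
1+\big\lfloor64(q+1)\sigma^2\tau_j^{-2}\log(4n^2/\delta)\big\rfloor \tag{5}
$$
new evaluations, where this is the $n$-th average of the run. We write $\mu z=\sum_lw_lz_l$. To *store* the probe, add the triples $(y_l,z_l,\lambda^{(j)})$ to $\mathbb D$.

**Algorithm 1 (GP trust-region method).** Start with $\mathbb D=\emptyset$ and repeat the following for $k=0,1,\dots$. Unless a step is accepted, $x_{k+1}=x_k$.

1. **Model building.** Let $m_k=f_0+\hat g_k$ be the GP mean given $\mathbb D$.
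2. **Step calculation.** Let $s_k$ minimize $m_k(x_k+s)+\frac\epsilon2\|s\|$ over $\|s\|\le\Delta$.
3. **Ratio test, if $\|s_k\|=\Delta$.** Measure the step probe $\mu$ for $(x_k,s_k)$. If $\mu z\ge\frac12\mu m_k$, accept $x_{k+1}=x_k+s_k$. Otherwise store $\mu$.
4. **Certification, if $\|s_k\|<\Delta$.** Let $J_k\ge0$ be the least integer with
$$
2^{\nu+1}A\,(1+\|\hat g_k\|_c)\sum_{j>J_k}\Delta_j^{\nu-1}\le\frac{\epsilon}{4\sqrt d}. \tag{6}
$$
Measure the gradient probes at $x_k+s_k$ one at a time, in order of level $j=0,\dots,J_k$. At the first probe with $|\mu z-\mu m_k|>\tau_j$, store it and end the iteration. If there is none, return $x_k+s_k$.

**Remark 2 (The radius).** For $\nu=2$ the radius is $\epsilon^{1/3}$, whereas the classical analysis works at radius of order $\epsilon$. The model need not be accurate on the whole of this larger region. □

## III. COMPLEXITY PROOF

We show that the RKHS norm limits the total number of wrong predictions along the run. In this section, $C$ depends only on $\nu$ and $q$, and
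$$Q=\binom{d+q}{q},\qquad \Lambda=\log\frac{3d}{\epsilon\delta}.$$

Let $\mathcal E$ be the event that every average formed at level $j$ has squared error at most $\tau_j^2/(32(q+1))$. By (5) and the Gaussian tail bound, the $n$-th average violates this with probability at most $\delta/(2n^2)$. Hence $\mathbb P(\mathcal E)\ge1-\delta$.

**Lemma 1 (Descent and certificate).** On $\mathcal E$, at most $8T$ steps are accepted, and a returned point is $\epsilon$-stationary. Every stored probe of level $j$ satisfies $|\mu z-\mu m_k|>\tau_j$. □

*Proof.* If $\|s_k\|=\Delta$, comparison with $s=0$ shows that the model decreases by at least $\epsilon\Delta/2$. An accepted step thus decreases $f$ by at least $\epsilon\Delta/4-2\tau_0\ge1/(8T)$. A rejected step has $|\mu z-\mu m_k|>\epsilon\Delta/8>\tau_0$. This proves the first and last claims.

If $x=x_k+s_k$ is returned, then $s_k$ is an interior minimizer, so $\|\nabla m_k(x)\|\le\epsilon/2$. Put $g=f-m_k=h-\hat g_k$. Since $G_{ij}g\to\partial_ig(x)$,
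$$\partial_ig(x)=\sum_{j\ge0}\frac{2A}{\Delta_j}\,\mu_{ij}g .$$
For $j\le J_k$ we have $|\mu_{ij}g|\le2\tau_j$. These terms contribute at most $\frac{\epsilon}{8\sqrt d}\sum_j(j+1)^{-2}<\frac{\epsilon}{4\sqrt d}$. By (4) and (6), the other terms contribute at most $\frac{\epsilon}{4\sqrt d}$. Thus $\|\nabla g(x)\|\le\epsilon/2$. ∎

Call a stored probe of level $j$ *uncertain* if its posterior variance just before storage exceeds $7\lambda^{(j)}$. By (4), only probes of level 0 can be uncertain.

**Lemma 2 (Few uncertain probes).** While the center $x_k$ stays unchanged, at most $2Q\log T$ uncertain probes are stored. □

*Proof.* Let $u_1,\dots,u_n$ be their representers in order of storage, $\mathsf K$ their Gram matrix, and $\lambda=\lambda^{(0)}\ge1/T$. Every probe satisfies $\langle u_\mu,g\rangle^2\le\sum_lg(y_l)^2$. Hence, just before $u_i$ is stored,
$$\Pi\succeq I+\lambda^{-1}\sum_{l<i}u_l\otimes u_l .$$
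The matrix determinant lemma then gives $\det(I+\mathsf K/\lambda)\ge8^n$.

All nodes lie in $B(x_k;2\Delta)$. By Assumption 3, each $u_i$ is within $\sqrt\lambda$ of the span of the coefficients of one polynomial. This span has dimension at most $Q$. Projecting on it and on its complement splits $\mathsf K/\lambda=X+Y$, where $X,Y\succeq0$, $\operatorname{rank}X\le Q$, $\operatorname{tr}X\le nT$ and $\operatorname{tr}Y\le n$. Therefore
$$8^n\le\det(I+X)\,e^{\operatorname{tr}Y}\le(1+nT/Q)^Qe^n.$$
Put $y=n/Q$. Since $8>e^2$, we get $T\ge(e^y-1)/y\ge e^{y/2}$. ∎

**Lemma 3 (Budget of failures).** Let $N_j$ be the number of probes of level $j$ stored up to a given time. On $\mathcal E$,
$$
\sum_jN_j\frac{4^{j(\nu-1)}}{(j+1)^4}\le CQT\Lambda,\qquad \|\hat g_k\|_c^2\le CQ\Lambda/d. \tag{7}
$$
□

*Proof.* Consider storing a probe of level $j$ and posterior variance $v$. For $g\in\mathcal H$, let $r_l=z_l-f_0(y_l)-g(y_l)$ be the residuals at its nodes. By Lemma 1 and the Cauchy–Schwarz inequality,
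$$
\tau_j^2<\Big(\langle u_\mu,g-\hat g_k\rangle+\sum_lw_lr_l\Big)^2\le(v+\lambda^{(j)})\Big(\langle g-\hat g_k,\Pi(g-\hat g_k)\rangle+\sum_l\frac{r_l^2}{\lambda^{(j)}}\Big).
$$
By (3), $\Psi$ increases by at least $\tau_j^2/(v+\lambda^{(j)})$. Unless the probe is uncertain, this is at least $\kappa_j/8$, where
$$
\kappa_j=\frac{\tau_j^2}{\lambda^{(j)}}=\frac{1}{4^{\nu+5}A^2dT}\cdot\frac{4^{j(\nu-1)}}{(j+1)^4}.
$$

Let $W=\sum_jN_j\kappa_j$, and let $W'$ be the part of this sum due to uncertain probes. Evaluating (2) at $g=h$ on $\mathcal E$ gives
$$(W-W')/8\le\Psi\le1+W/16 .$$
Hence $W\le16+2W'$. Lemmas 1 and 2 give $W'\le18\kappa_0QT\log T$. Since $Q>d$, we obtain $W\le CQ\Lambda/d$. Both claims follow, the second because $\|\hat g_k\|_c^2\le\Psi$. ∎

**Theorem 1 (Evaluation complexity).** Let Assumptions 1–3 hold. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-stationary point after at most
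$$
C\,dQ\,T\Lambda+C\,\sigma^2d^2Q\,T^3(QT)^{(2-\nu)_+/(\nu-1)}\Lambda^C
$$
evaluations. Up to logarithms, the exponents of $1/\epsilon$ for $\sigma=0$ and for fixed $\sigma>0$ are those in (1). □

*Proof.* Work on $\mathcal E$. Every iteration that does not return accepts a step or stores a probe. The weights in (7) are bounded away from zero, so the algorithm stops. Its output is correct by Lemma 1.

We have $\Delta^{2\nu-2}/\epsilon^2=T$. The minimality of $J_k$ and (7) thus give
$$4^{J_k(\nu-1)}\le CQT\Lambda. \tag{8}$$
Hence the first bound in (7) remains valid if the final iteration is counted as one more stored probe of level $J_k$.

An iteration that ends at level $j$ forms at most $Cd(j+1)$ averages. By (7) and Lemma 1, the run forms at most $CdQT\Lambda$ averages. This is the first term. It also shows that the logarithm in (5) is at most $C\Lambda$.

Beyond one evaluation per average, an iteration that ends at level $j$ uses at most $C\sigma^2\Lambda d^2T^24^j(j+1)^4$ evaluations. By (7) and Lemma 1, the total is at most
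$$C\sigma^2d^2QT^3\Lambda^2\max_{j\le\max_kJ_k}4^{j(2-\nu)}(j+1)^8 .$$
Bounding the maximum by (8) gives the second term. For $\nu<2$, note that $T^{3+(2-\nu)/(\nu-1)}=\epsilon^{-2\nu/(\nu-1)}$. ∎

## IV. OPTIMALITY PROOF

We now show that (1) cannot be improved. Let $c$ be a Matérn-$\nu$ kernel, scaled to satisfy Assumption 3. Let $x_0=0$, and let $f_0(x)=(\|x\|-1)_+^2$ be the quadratic penalty for the unit ball.

The hard objective consists of randomly placed nested basins, called rooms. Thin tubes drain each room into the next, and only the last room contains $\epsilon$-stationary points.

Assume $J=\lfloor(d-3)/(10\nu+1)\rfloor\ge2$. The last $d'=d-J-1\ge10\nu J+2$ coordinates are called *key coordinates*. Let $\rho$ be a large parameter. In this section $C$ depends **only on $\nu$**. The notation $O(\cdot)$ hides constants that may also depend on $d$ and $c$. For large $\rho$, such constants are absorbed by one more power of $\rho$.

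### A. Rooms

Let $L$ be the largest odd integer not exceeding $\rho^{2\nu}$. With $\gamma_0>0$ to be fixed later, set
$$
r_j=\tfrac12\rho^{-2\nu}(100\rho)^{-j},\qquad \bar r_j=\rho^{2\nu}r_j,\qquad \gamma_j=\gamma_0(10L)^{-j}.
$$
Let $S_j$ be the diagonal matrix whose $i$-th entry is $r_j\rho^{(2\nu+j+1-i)_+}$ for $j<i\le J+1$, and $r_j$ otherwise. Then
$$
r_jI\preceq S_j\preceq\bar r_jI,\qquad S_{j+1}\preceq S_j/100,\qquad \det S_j\le\rho^Cr_j^d. \tag{9}
$$

The rooms form a tree whose root has level 0. A room of level $j<J$ has $L$ children, unless it is the last child of its parent. Last children and rooms of level $J$ have none. Number the rooms $0,\dots,M$ in depth-first preorder. Room $M$ is then the last child of the root.

Room $n$ has a center $p_n$, a direction $g_n$ and a height $v_n$. For the root, these are $0$, $e_1$ and $0$. If $n$ has level $j$ and is the $i$-th child of $\bar n$, put
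$$
g_n=(-1)^{i+1}e_{j+1},\qquad v_n=v_{\bar n}-10i\gamma_j,
$$
$$
p_n=p_{\bar n}+\Big(\frac{\bar r_{j-1}}2+\frac{ir_{j-1}}{20}\Big)g_{\bar n}+\mathbf 1_{\{i\text{ even}\}}\,o_je_{j+1}+\frac{r_{j-1}}{20}K_n .
$$
Here $o_j=\bar r_j/2+Lr_j/20$ for $j<J$, and $o_J=0$. The *keys* $K_n$ are independent and uniform in the unit ball of the key coordinates.

Define the local coordinates $u_n=S_j^{-1}(x-p_n)$ and the sets
$$E_n=\{\|u_n\|\le2\},\qquad Z_n=\{\|u_n-g_n/2\|\le1/4\}.$$
We call $Z_n$ the *ramp* of $n$. On $E_n$, (9) gives
$$\|u_{\bar n}-g_{\bar n}/2\|\le\tfrac1{20}+\tfrac1{100}+\tfrac1{20}+\tfrac2{100},$$
so $E_n\subset Z_{\bar n}$. Siblings are disjoint, since along $g_{\bar n}$ they have half-width $2r_j$ and spacing $r_{j-1}/20$.

Fix a smooth convex $\psi$ with $\psi(s)=s_+$ for $|s|\ge1/32$. For a unit vector $g$, let
$$V_g(u)=\|u\|^2+\psi\big(\tfrac18-\|u-g/2\|^2\big)\ge0 .$$
This function equals $g^\top u-1/8$ when $\|u-g/2\|\le1/4$. It equals $\|u\|^2$ when $g^\top u\le0.1$ or $\|u\|\ge0.9$. Writing $\theta\in[0,1]$ for the value of $\psi'$, we have
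$$
\nabla V_g=2(1-\theta)u+\theta g,\qquad u^\top\nabla V_g\ge\|u\|^2. \tag{10}
$$
The inequality holds because $\theta>0$ implies $g^\top u\ge\|u\|^2$.

The *floor* of room $n$ is $U_n=v_n+\gamma_jV_{g_n}(u_n)$. Fix a smooth nonincreasing $\chi$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Define
$$
F=f_0+\chi(\|x\|/2)\,U_0+\sum_{n\ge1}\chi(\|u_n\|)\,(U_n-U_{\bar n}). \tag{11}
$$

For $n\ge1$, we have $F=(1-\chi)U_{\bar n}+\chi U_n$ on $E_n$ outside its children. There $U_{\bar n}\ge v_{\bar n}\ge U_n$. Moreover, $U_{\bar n}$ is affine in $u=u_n$, with gradient $\alpha_jg_{\bar n}$ and
$$\alpha_j=\gamma_{j-1}r_j/\bar r_{j-1}\in[\gamma_j/(20\rho),\,\gamma_j].$$
Hence, in the region where $V_{g_n}=\|u\|^2$,
$$
\nabla_uF=(1-\chi)\alpha_jg_{\bar n}+\beta u,\qquad \beta\ge2\gamma_j\chi,\qquad \max\{(1-\chi)\alpha_j,\beta\}\ge\alpha_j/2. \tag{12}
$$
On the shell $1\le\|u\|\le2$, this implies
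$$
\|\nabla_uF\|\ge\tfrac18\alpha_j\operatorname{dist}\big(u,\{-sg_{\bar n}:s\ge0\}\big). \tag{13}
$$
Indeed, if $4\beta\ge(1-\chi)\alpha_j$, the norm is at least $\beta$ times the distance. Otherwise it is at least $(1-\chi)\alpha_j/2$, and the distance is at most 2.

### B. Tubes

Fix a room $n$ of level $j\ge1$. Write $g=g_{\bar n}$ and $t=g^\top(x-p_n)$, and let $t_0<0$ be the value of $t$ at $p_{n-1}$. There are three possibilities for room $n-1$, and each determines a direction $a$:

- **(a)** It is the parent of $n$. Put $a=g$.
- **(b)** It is the previous sibling $n'$ of $n$, and $j=J$. Put $a=g$.
- **(c)** It is the last child of the previous sibling $n'$. Put $a=g+g_{n'}$.

In each case, $p_n-p_{n-1}$ lies in the span of $g$ and the key coordinates. In case (c), this uses the offsets $o_j$, the alternating directions and the oddness of $L$. The key component of $p_n-p_{n-1}$ has length at most $r_{j-1}$.

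Define a curve by
$$
\Gamma(t)=\begin{cases}p_{n-1}+(t-t_0)a,&t\le-r_{j-1}/30,\\ p_n+tg,&t\ge-r_{j-1}/40.\end{cases}
$$
In between, take a convex combination of the two lines, with a fixed smooth weight depending on $t/r_{j-1}$. Then $\|\Gamma^{(i)}\|=O(r_{j-1}^{1-i})$ for $i\ge1$. The transition takes place outside the children of $\bar n$. It satisfies $\|u_{\bar n}-g/2\|<1/5$, so it lies in the ramp of $\bar n$.

The tube leading to $n$ is
$$
\mathcal T_n=\{\Gamma(t)+y:\ t\in I,\ y\perp g,\ \|y\|\le\omega r_j\},\qquad I=[t_0-r_{j+1}/50,\ -r_j/4].
$$
The relative radius $\omega=\rho^{-C}$ is fixed in the proof of Lemma 4. Apart from the ancestors of $n$, this tube meets only the rooms $n$, $n'$ and $n-1$.

The tubes are pairwise disjoint. Those leading to the children of one room lie inside that room and occupy disjoint ranges of $g^\top x$. It remains to compare $\mathcal T_n$ with the tubes leading to proper descendants of $n$ or $n'$:

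- Those inside $n$ lie in $Z_n$ or satisfy $|g^\top u_n|\le\omega$. In contrast, $\mathcal T_n\cap E_n$ satisfies $|g_n^\top u_n|\le\omega$ and $g^\top u_n\le-1/4$.
- Those inside $n'$ satisfy $g_{n'}^\top(x-p_{n-1})\le-r_{j+1}/4$. On $\mathcal T_n\cap E_{n'}$, this quantity exceeds $-r_{j+1}/40$.

To lower $F$ along the tube, we use three functions.

- The smooth cutoff $\eta(t)$ rises from 0 to 1 on $[t_0-r_{j+1}/50,\,t_0-r_{j+1}/100]$. It falls back to 0 on $[-r_j/2,\,-r_j/4]$. Both transitions are rescaled copies of a fixed profile.
- The affine function $\ell(t)$ decreases from $v_n+\gamma_j/2$ to $v_n+\gamma_j/3$ over $I$.
- The bump is $b(s)=\exp(-s^2/(1-s^2))$ for $s<1$, and zero otherwise. On $[0,1]$, it satisfies $s^2/2\le1-b\le2s^2$ and $-b'\ge2sb$.

Set $f=F$ outside the tubes, and
$$
f=F-\eta(t)\,b\Big(\frac{\|y\|}{\omega r_j}\Big)\big(F-\ell(t)\big)\quad\text{on }\mathcal T_n. \tag{14}
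$$

**Lemma 4 (No stationary points in the tubes).** For a suitable $\omega=\rho^{-C}$, we have $\|\nabla f\|\ge\rho^{-C}\gamma_j/r_j$ on every tube of level $j$. □

*Proof.* Measure lengths in units of $r_j$ and values in units of $\gamma_j$. Let $R$ denote a power $\rho^C$ that does not depend on $\omega$. It may grow during the proof, and we always assume $\omega\le1/R$.

On the tube, $F$ involves only floors of levels $j-1$, $j$ and $j+1$. Hence $\|\nabla F\|$ and $\|\nabla^2F\|$ are at most $R$. Also $1/R\le-\ell'\le R$. Let $\partial_\parallel=\Gamma'(t)^\top\nabla$ and $\partial_\perp=(y/\|y\|)^\top\nabla$. Then
$$
\begin{aligned}
\partial_\parallel f&=(1-\eta b)\,\partial_\parallel F+\eta b\,\ell'-\eta'b\,(F-\ell),\\
\partial_\perp f&=(1-\eta b)\,\partial_\perp F+\eta|b'|\,(F-\ell)/\omega .
\end{aligned} \tag{15}
$$

*The two ends.* For $|t-t_0|\le r_{j+1}/50$, the function $F-v_{n-1}$ is a quadratic form in $x-p_{n-1}$. Its Hessian $\mathsf H$ has eigenvalues in $[1/R,R]$. Thus, for $t\le t_0-r_{j+1}/100$, we have $\partial_\parallel F\le-1/R$. There we also have $\eta'\ge0$ and $F\ge v_{n-1}\ge v_n+9>\ell$.

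For $t\ge-0.9$, we have $F=v_n+\|u_n\|^2$ and $\partial_\parallel F=2t\le-1/2$. There $\eta'\le0$, and $F\le\ell$ wherever $\eta'\ne0$. At both ends, (15) gives $\partial_\parallel f\le-1/R$.

*The middle.* On the rest of the tube, $\eta=1$. Here $F$ is a convex combination of floors of height at least $v_n+9$ and of $U_n\ge v_n+0.81$. Hence $F-\ell\ge0.3$. We claim that
$$
R\,|\partial_\parallel F|+\partial_\perp F\ge\|y\|/R\qquad(y\ne0), \tag{16}
$$
and verify this on three ranges of $t$.

(i) Let $|t-t_0|\le r_{j+1}/100$. Choose $\kappa$ so that $\tilde y=y-\kappa a$ satisfies $\tilde y^\top\mathsf Ha=0$. Then $|\kappa|\le R\|y\|$. Also $\|\tilde y\|\ge\|y\|/\sqrt2$, because $y$ makes an angle of at least $45^\circ$ with $\pm a$. Now (16) follows from
$$\|y\|\,\partial_\perp F-\kappa\,\partial_\parallel F=\tilde y^\top\nabla F=\tilde y^\top\mathsf H\tilde y .$$

(ii) Let $t_0+r_{j+1}/100\le t\le-2$. We show that $\partial_\parallel F\ge1/R$ on the curve itself.

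- On the ramp of $\bar n$, outside its children, the derivative equals $\gamma_{j-1}/\bar r_{j-1}$.
- In case (a), before the ramp, $u_{\bar n}=sg$ with $s\ge1/R$. The bound follows from (10).
- In cases (b) and (c), inside room $n-1$, we have $u_{n-1}=sa$ with $s\ge1/R$. The vector $a$ is orthogonal to $g_{n-1}$ and has inner product 1 with the direction of the parent of $n-1$. The bound follows from (12).
- In case (c), in the rest of room $n'$, the coordinates $u=u_{n'}$ satisfy $g^\top u\ge0$ and $g_{n'}^\top u\ge1/2$. By (10) and (12), both $g^\top\nabla_uF$ and $g_{n'}^\top\nabla_uF$ are nonnegative, and one of them is at least $\alpha_j/4$.

The Hessian bound extends $\partial_\parallel F\ge1/R$ to the cross-sections, with a larger $R$. Since $|\partial_\perp F|\le R$, (16) follows after enlarging $R$ again.

(iii) Let $-2\le t\le-0.9$. Here (12) holds, with $\chi=\beta=0$ outside $E_n$. It gives
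$$\|y\|\,\partial_\perp F=\beta\|S_j^{-1}y\|^2\ge0,\qquad \partial_\parallel F\ge(1-\chi)\alpha_j-2\beta .$$
If $\beta\ge\alpha_j/8$, the first relation yields (16). Otherwise $\partial_\parallel F\ge\alpha_j/4$, which also yields (16).

*Conclusion.* Fix $R\ge\rho$ so that the above bounds and $|\partial_\parallel F|\le R$ hold for all tubes. Put $\omega=R^{-5}$ and $s=\|y\|/\omega$, and consider the middle part. If $s\le1/(4R)$, then $1-b\le1/(8R^2)$, and (15) gives $\partial_\parallel f\le-3/(4R)$. If $s>1/(4R)$, then (15) and (16) give
$$
R|\partial_\parallel f|+\partial_\perp f\ \ge\ (1-b)\frac{\|y\|}R+b\Big(\frac{2s}{R\omega}-R^2\Big)\ \ge\ \frac{s^3\omega}{2R}\ \ge\ \frac{R^{-9}}{128}.
$$
Since $\|\Gamma'\|=O(1)$, the lemma follows. ∎

Write $f=f_0+h$ with $h=\sum_{n=0}^Mh_n$. Here $h_0=\chi(\|x\|/2)U_0$. For $n\ge1$, the piece $h_n$ is the $n$-th summand of (11) plus the correction (14) on $\mathcal T_n$. It is supported in $\Omega_n=E_n\cup\mathcal T_n$ and depends only on $K_1,\dots,K_n$. Put $\Theta=\rho^{2\nu J}$.

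**Lemma 5 (Admissibility).** There are $\gamma_0=\rho^{-C}$ and $C_1=C_1(\nu)$ such that, for large $\rho$ and all keys:

1. $f$ satisfies Assumption 1;
2. $|h_n|\le1/\Theta$ for every room of level $J$;
3. $\|\nabla f\|>\rho^{-(2\nu-1)J-C_1}$ outside $E_M$. □

*Proof.* The space $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm [19, Cor. 10.13]. Let $r=O(1)$. Suppose a smooth function $G$ has derivatives of order $i$ bounded by $O(\zeta r^{-i})$ for $0\le i\le\lceil\nu+d/2\rceil$, and support of volume at most $Vr^d$. Interpolation between $L^2$ and $H^{\lceil\nu+d/2\rceil}$ gives
$$
\|G\|_c=O\big(\zeta\sqrt V\,r^{-\nu}\big). \tag{17}
$$

There are at most $L^j$ rooms of level $j\ge1$. Their summands in (11) have disjoint supports and derivatives $O(\gamma_{j-1}r_j^{-i})$. By (9), each support has volume at most $\rho^Cr_j^d$.

Their tube corrections also have disjoint supports. Since $\omega r_j\le r_{j+1}$, the derivatives of these corrections are $O(\gamma_{j-1}(\omega r_j)^{-i})$. Each tube has volume $O((\omega r_j)^{d-1}\bar r_{j-1})\le\rho^C(\omega r_j)^d$.

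Apply (17) to the sum over rooms with $r=r_j$, and to the sum over tubes with $r=\omega r_j$. Since $L\ge\rho^{2\nu}/2$, level $j$ contributes at most
$$\rho^C\gamma_jL^{j/2}r_j^{-\nu}\le\rho^C\gamma_0\cdot O\big((\rho^{2\nu}/L)^{j/2}\big)\le\rho^C\gamma_0$$
to $\|h\|_c$. The same bound holds for $h_0$: use $r=1$ for its quadratic part and $r=r_0$ for the part involving $\psi$.

Choose $\gamma_0=\rho^{-C}$ so that $\|h\|_c\le1/2$. Then $|h|\le1/2$, and claim 1 follows. A piece of level $J$ is $O(\gamma_{J-1})$, so claim 2 holds once $\gamma_0\le\rho^{-2\nu-1}$. We may also assume $\|\nabla h_0\|\le1$, so that $\|\nabla f\|\ge1$ for $\|x\|\ge2$.

It remains to treat points of $B(0;2)$ outside $E_M$ and outside all tubes. Let $n$ be the deepest room containing such a point, with $n=0$ if there is none, and let $j$ be its level.

- The tube $\mathcal T_{n+1}$ contains a ball of radius $\rho^{-C}r_j$ around $p_n$, so $\|u_n\|\ge\rho^{-C}$. If $\|u_n\|\le1$ or $n=0$, use (10) and $x^\top\nabla f_0\ge0$.
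- On the shell of a room $n\ge1$, the tube $\mathcal T_n$ contains all points for which the distance in (13) is below $\omega\rho^{-2\nu}$. Use (13) for the other points.

In both cases $\|\nabla f\|\ge\rho^{-C}\gamma_j/r_j$, and Lemma 4 covers the tubes. Finally, $\gamma_j/r_j\ge\gamma_0\rho^{-(2\nu-1)J}$ for all $j\le J$. ∎

### C. The rooms must be found in order

**Lemma 6 (Later rooms are hidden).** For fixed $x$ and $n\ge2$,
$$\mathbb P(x\in\Omega_n\mid K_1,\dots,K_{n-2})=O(\rho^{1-d'}).$$
□

*Proof.* Let $\pi$ be the projection on the key coordinates, and let $j$ be the level of $n$. Given all earlier keys, $\pi p_n$ is uniform in a ball of radius $r_{j-1}/20$. Hence
$$\mathbb P\big(\|\pi x-\pi p_n\|\le2r_j\mid K_1,\dots,K_{n-1}\big)\le\rho^{-d'}. \tag{18}$$
This covers $E_n$. Applied to room $n-1$, it also lets us assume $\|\pi x-\pi p_{n-1}\|>2r_{j+1}$.

If $x\in\mathcal T_n$, then $\pi x$ is within $\omega r_j\le r_{j+1}/\rho$ of the segment $[\pi p_{n-1},\pi p_n]$. This segment has length at most $r_{j-1}$. By similar triangles, $\pi p_n$ is within $r_{j-1}/\rho$ of the line through $\pi p_{n-1}$ and $\pi x$. Given $K_1,\dots,K_{n-1}$, that event has probability $O(\rho^{1-d'})$. ∎

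**Theorem 2 (Lower bound).** Let $\nu>1$, and let $c$, $f_0$ and $x_0$ be as above. Let $\sigma\in[0,1]$, and let $\epsilon$ be small enough in terms of $d$ and $c$. Suppose a randomized algorithm uses at most $N$ evaluations and, for every $f$ satisfying Assumption 1, returns an $\epsilon$-stationary point with probability at least $2/3$. Then:

1. There is $C=C(\nu)$ such that, if $d\ge C$,
$$N\ge T^{1-C/d}+\sigma^2T^{3-C/d}.$$
2. In every dimension, $N=\Omega(\sigma^2\epsilon^{-2\nu/(\nu-1)})$.

Consequently, no exponents smaller than those in (1) are valid in all dimensions. □

*Proof.* *Part 1.* Define $\rho$ by $\epsilon=\rho^{-(2\nu-1)J-C_1}$ and draw $f$ as above. By Lemma 5, a successful output lies in $E_M$.

For large $\rho$ we have $M\le2\Theta$, and the number of rooms of level $J$ is $M'=L(L-1)^{J-1}\ge\Theta/2$. Put $D=1+\lfloor\sigma^2\Theta^2\rfloor\le2\Theta^2$ and suppose that $N\le M'D$. Pad the run to $M'D$ queries. Split it into blocks of $D$ queries, labeled by the rooms of level $J$ in increasing order.

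Consider an *ideal run* with the same keys, noise and random seed, in which block $n$ is answered from
$$f^{(n)}=f_0+h_0+\dots+h_n .$$
Let $\mathcal B_n$ be the event that a query of block $n$ in the ideal run lies in some $\Omega_l$ with $l>n$. If no $\mathcal B_n$ occurs, the ideal and true runs coincide.

To bound $\mathbb P(\mathcal B_n)$, modify the ideal run by answering block $n$ from $f^{(n-1)}$. The queries of this block are then independent of $K_n,\dots,K_M$. By Lemma 6, $\mathcal B_n$ has probability $O(DM\rho^{1-d'})$ in the modified run.

The event $\mathcal B_n$ does not depend on the last answer of the block. Each of the other $D-1$ answers has its conditional mean shifted by at most $1/\Theta$, by Lemma 5. The likelihood ratio of the ideal run to the modified run, up to that time, therefore has second moment at most
$$\exp\big((D-1)/(\sigma\Theta)^2\big)\le e .$$
If $\sigma=0$, then $D=1$ and the ratio equals one. By the Cauchy–Schwarz inequality and $d'\ge10\nu J+2$,
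$$
\sum_n\mathbb P(\mathcal B_n)=O\big(M\sqrt{DM\rho^{1-d'}}\big)=O\big(\Theta^{5/2}\rho^{(1-d')/2}\big)=O(\rho^{-1/2}).
$$

Room $M$ has level $1<J$, so the output of the ideal run is independent of $K_M$. By (18), it lies in $E_M$ with probability at most $\rho^{-d'}$. The success probability, averaged over the keys, is thus $O(\rho^{-1/2})$. This is a contradiction, and hence
$$N>M'D\ge\tfrac14(\Theta+\sigma^2\Theta^3).$$
Finally,
$$\frac{\log\Theta}{\log T}=\frac{(2\nu-1)J}{(2\nu-1)J+C_1}\ge1-\frac Cd .$$
Enlarging $C$ gives the claim.

*Part 2.* Let $w=C_2\epsilon^{1/(\nu-1)}$ and define
$$h_*(x)=3\epsilon\,\chi(\|x\|/3)\sqrt{\|x\|^2+w^2},\qquad h_\pm(x)=h_*(x\mp we_1).$$
Split $h_*$ by a dyadic partition of unity at radii $r\ge w$. By (17), the piece at radius $r$ has norm $O(\epsilon r^{1-\nu})$. Thus $\|h_\pm\|_c=O(\epsilon w^{1-\nu})\le1/2$ for a large constant $C_2=C_2(d,c)$, and Assumption 1 holds.

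Since $\|\nabla h_\pm\|=O(\epsilon)$, the function $f_0+h_\pm$ has no $\epsilon$-stationary point outside $B(0;2)$. Inside this ball, $\nabla f_0^\top\nabla h_\pm\ge0$. Every $\epsilon$-stationary point therefore lies within $w/\sqrt8$ of $\pm we_1$.

The algorithm must thus distinguish the two objectives, which differ by $O(\epsilon w)$. The Kullback–Leibler divergence between the two runs is $O(N\epsilon^2w^2/\sigma^2)$. Pinsker's inequality completes the proof. ∎

**Remark 3 (Derivatives do not help).** For $\sigma=0$, the proof of Part 1 applies unchanged if each query returns all derivatives of $h$. The reason is that $f$ and $f^{(n)}$ agree near every point outside the closed sets $\Omega_l$, $l>n$. Algorithm 1 thus has the optimal dimension-independent exponent even among methods of arbitrary order. □

## V. CASE STUDY: COMMON KERNELS

Table I evaluates (1) for common values of $\nu$. For each finite $\nu$, the last two columns are attained by Theorem 1. They are optimal for the Matérn kernel in the sense of Theorem 2.

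**Table I.** Dimension-independent exponents of $1/\epsilon$.

| $\nu$ | Exact, smoothness only [5], [6] | Exact, RKHS bound | Noisy, RKHS bound |
|---|---|---|---|
| $3/2$ | $3$ | $3/2$ | $6$ |
| $2$ | $2$ | $4/3$ | $4$ |
| $5/2$ | $5/3$ | $5/4$ | $15/4$ |
| $3$ | $3/2$ | $6/5$ | $18/5$ |
| $\to\infty$ | $1$ | $1$ | $3$ |

For Lipschitz gradients we have $Q=d+1$, and Theorem 1 reads $\tilde O(d^2\epsilon^{-4/3}+\sigma^2d^3\epsilon^{-4})$. For the Matérn-5/2 kernel, it gives $\tilde O(\epsilon^{-5/4}+\sigma^2\epsilon^{-15/4})$ in every dimension.

For the squared exponential kernel, $\nu$ can be chosen freely. This yields exponents arbitrarily close to 1 and 3, with factors polynomial in $d$ for each choice. We do not claim optimality for that kernel.

## VI. CONCLUSIONS

This paper has determined the optimal dimension-independent exponents for finding stationary points under an RKHS bound, for every kernel smoothness $\nu>1$, with and without noise. They are attained by a trust-region method that updates its GP only after a wrong prediction. With exact evaluations, the RKHS bound is worth a doubling of the smoothness.

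The results assume a known kernel and a known norm bound. In a fixed large dimension, the upper and lower exponents differ by $O(1/d)$. The exact exponent in each dimension and the best polynomial factor in $d$ remain open.
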